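\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\Hch}{\mathcal{H}_{\mathrm{ch}}}
\newcommand{\cR}{\mathfrak{R}}
\newcommand{\tX}{\boldsymbol{\mathcal{X}}}
\newcommand{\tY}{\boldsymbol{\mathcal{Y}}}
\newcommand{\tW}{\boldsymbol{\mathcal{W}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\artanh}{artanh}

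\title{A Root-Exponential Barrier for the Quasitubal SVD\\ of Analytic Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quasitubal SVD of Mor and Avron takes a matrix of functions and an
orthonormal basis, and returns an optimal approximation for every rank budget
$q$. We determine how far the choice of basis can accelerate these
approximations for $m\times m$ matrix functions $\bu(t)\bv(t)^\T$ whose factors
have Chebyshev coefficients decaying like $e^{-\delta i}$. In the Chebyshev
$L^2$ space, every budget $q$ has a basis with error $e^{-\delta q+o(q)}$,
uniformly in $m$. We prove that the best rate a single basis can guarantee for
all budgets is only
\[
 \exp\Big(-\Theta\big(\sqrt{\delta(1+\delta)q}+\delta q/m\big)\Big),
\]
with absolute constants in the exponent. The lower bound holds at some $q$ in
each window $[Q,16Q^2]$ with $Q$ large, and windows of quadratic length are
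necessary. When $m$ exceeds a constant multiple of $Q$, one explicit tensor
defeats all bases, including those learned from it. For fixed $m$ we find the
exact rate, $e^{-\delta q/m+o(q)}$, which is the classical rate for matrix
functions of full rank. The lower bounds hold for every inner product whose norm
on polynomials is within a power of the degree of the uniform norm. They are
proved by applying Adamyan--Arov--Krein theory to the frontal slices at many
ranks at once.
\end{abstract}

\section{Introduction}

Matrices that depend on a parameter are a common source of tensors with one
continuous mode. They often have two useful properties together: the dependence
on the parameter is analytic, and the matrix has low rank at each parameter
value. A compression method should benefit from both.

Tubal tensor algebra compresses a third order tensor by transforming its tubes
and truncating the SVD of each resulting frontal slice. For a unitary transform
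this is optimal in the sense of Eckart and Young~\cite{KHAN}. Mor and
Avron~\cite{MA} extended the theory to tubes in a separable Hilbert space $\cH$.
An orthonormal basis $F$ of $\cH$ defines a \emph{quasitubal algebra} and a
singular value decomposition, the q-SVD. Keeping the $q$ largest singular values
among all the slices of $\tX$ gives a finitely representable tensor $\tX_{[q]}$.
By~\cite[Theorem~7.1]{MA}, it is a best approximation of implicit rank at most
$q$, and $\tX_{[q]}\to\tX$. This optimality is relative to $F$. The concluding
section of~\cite{MA} raises the choice of the basis and of the inner product, and
relates it to optimal CP approximation.

The choice of transform has been studied mostly for finite tubes. Newman and
Keegan~\cite{NK} learn an orthogonal transform for a prescribed target rank.
Mor~\cite{Mor} characterizes the transforms that have an Eckart--Young theorem,
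and shows that none of them compresses better than the best orthogonal one. Chang
and Ng~\cite{CN} show, for an objective coming from operator inequalities, that
different data favor different transforms. For other tensor formats, Shi and
Townsend~\cite{ST} derive upper bounds on ranks from smoothness, and Bachmayr,
Cohen and Dahmen~\cite{BCD} compare sparse and low rank expansions of parametric
problems.

With infinite tubes there is a further question. A quasitubal algebra is chosen
once, and it then produces an infinite sequence of approximations. How fast can
that sequence be made to converge? This paper gives the answer for analytic
$m\times m$ tensors of pointwise rank one, $\tX(t)=\bu(t)\bv(t)^\T$, where the
Chebyshev coefficients of $\bu$ and $\bv$ decay like $\rho^{-i}=e^{-\delta i}$.
Our upper bounds are in the Chebyshev $L^2$ space used in the experiments
of~\cite{MA}. Our lower bounds hold in a wider family of Hilbert spaces
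(Definition~\ref{def:adm}).

At first sight these tensors are easy. For a given $q$, interpolation supplies a
basis with error $O(q\rho^{-q})$. Each tensor also has a single CP series whose
partial sums converge geometrically, uniformly in $m$
(Proposition~\ref{prop:geom}). So an argument based on CP rank, on matrix
unfoldings, or on one budget at a time cannot reveal an obstruction to geometric
convergence. We know of no earlier lower bound for the q-SVD that holds in every
basis and goes beyond such arguments.

We show that there is an obstruction, caused by a conflict between different
budgets. Put $\gamma=\sqrt{\delta(1+\delta)}$. In every basis, the worst case
error is at least $\exp(-C(\gamma\sqrt q+\delta q/m))$ at some $q$ in each window
$[Q,16Q^2]$ with $Q$ large (Theorem~\ref{thm:main}). An explicit basis matches
this for all $q$ and $m$, up to the absolute constant in the exponent and a
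prefactor depending on $\rho$ (Theorem~\ref{thm:upper}). Uniformly in the size,
accuracy $\varepsilon$ therefore costs $O(\log(1/\varepsilon))$ components if the
basis may depend on $\varepsilon$, while order $\log^2(1/\varepsilon)$ is the best
guarantee if it may not. For $m\ge CQ$ the lower bound holds for the single tensor
$(\rho^{-i-j}T_iT_j)_{0\le i,j<m}$, so learning the basis from the data does not
help.

Two further results have exact exponents. For fixed $m$, every basis has a tensor
in our class whose truncations converge at a geometric rate no better than
$\rho^{-q/m}$ (Theorem~\ref{thm:fixed}). The Chebyshev basis attains this rate
with no assumption on the pointwise rank, so in the limit no basis profits from
that assumption. Finally, a basis that is exponentially accurate on the explicit
tensor with $Q$ components needs order $Q^2$ components to reach accuracy
$\rho^{-(1+\varepsilon)Q}$, provided $Q$ is large and $m\ge8Q$
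(Theorem~\ref{thm:stall}).

The mechanism is as follows. If a few basis elements capture the polynomials of
low degree, then the others nearly annihilate those polynomials. A functional with
many nearly vanishing moments is far from a short combination of point
evaluations, so its frontal slice has large numerical rank. The difficulty is that
the moments vanish only approximately, and each slice may show its large rank at a
different accuracy. We handle all accuracies in one inequality
(Lemma~\ref{lem:slice}). Its starting point is the Adamyan--Arov--Krein
theorem~\cite{AAK}, whose use for rates of rational approximation goes back to
Parfenov~\cite{Par}. The device of telescoping approximants of growing degree while
avoiding their poles is borrowed from Gonchar's work on rapid rational
approximation~\cite{Gon}. A root-exponential barrier of a different origin is known
for stable approximation from equispaced samples~\cite{PTK}.

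\section{Preliminaries}

\subsection{Notations and Basic Definitions}

Scalars are complex, inner products are linear in the first argument, and
logarithms are natural. We fix $\rho>1$ and write
\[
 \delta=\log\rho,\qquad \gamma=\sqrt{\delta(1+\delta)} .
\]
The Chebyshev polynomials are $T_i(\cos\theta)=\cos i\theta$, and
$\|\cdot\|_\infty$ is the uniform norm on $[-1,1]$. The singular values of a
matrix or compact operator are $\sigma_1\ge\sigma_2\ge\cdots$, extended by zeros.

\begin{definition}[Admissible space]\label{def:adm}
A separable Hilbert space $\cH$ is \textbf{admissible}, with exponent
$\alpha\ge0$, if it contains the polynomials and
\[
 (N+2)^{-\alpha}\|p\|_\infty\le\|p\|_{\cH}\le(N+2)^{\alpha}\|p\|_\infty
 \qquad\text{whenever }\deg p\le N .
\]
\end{definition}

The main example is the Chebyshev space $\Hch$, with
$\|x\|^2=\frac1\pi\int_0^\pi|x(\cos\theta)|^2\,d\theta$. There
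$\|p\|\le\|p\|_\infty\le\sqrt{2N+1}\,\|p\|$. The substitution $t=\cos\theta$ makes
$L^2$ of the circle admissible as well. So are the $L^2$ spaces with Jacobi weights
and the Sobolev spaces on $[-1,1]$, by the inequalities of Nikolskii and Markov.

The letters $c,C$ denote positive absolute constants. The letter $K$ denotes
constants that depend only on $\rho$ and $\alpha$ and may change from line to line.

\subsection{Explicit Rank Truncations}

We recall what is needed from~\cite{MA}. Let $F=\{\phi_k\}_{k\in\ZZ}$ be an
orthonormal basis of $\cH$, and let $\tX=(x_{ij})\in\cH^{m\times m}$. The $k$-th
\textbf{frontal slice} of $\tX$ in the transform domain is the matrix
$\widehat{\tX}_k=(\langle x_{ij},\phi_k\rangle)_{ij}$. We have
$\|\tX\|_{\cH}^2=\sum_{i,j}\|x_{ij}\|_\cH^2=\sum_k\|\widehat{\tX}_k\|_{\mathrm F}^2$.
The \textbf{implicit rank} of $\tX$ is $\sum_k\rank\widehat{\tX}_k$. The
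\textbf{explicit rank $q$ truncation} $\tX_{[q]}$ keeps the $q$ leading singular
triplets among all the slices. By~\cite[Theorem~7.1]{MA},
\[
 e_q(\tX,F):=\|\tX-\tX_{[q]}\|_\cH
 =\min\{\|\tX-\tY\|_\cH:\ \tY\text{ has implicit rank at most }q\}.
\]
In particular, $e_q$ is nonincreasing in $q$ and $1$-Lipschitz in $\tX$.

For integers $d\ge1$ and $L\ge0$, and with $F$ understood, define
\[
 \tau_{d,L}(\tX)=\min_{I\subset\ZZ,\ |I|\le L}
 \Big(\sum_{k\notin I}\sigma_d(\widehat{\tX}_k)^2\Big)^{1/2}.
\]
The minimum is attained by discarding the $L$ largest terms. A tensor of implicit
rank less than $d(L+1)$ has at most $L$ slices of rank $d$ or more. The matrix
Eckart--Young theorem, applied to the other slices, gives
\begin{equation}\label{eq:tau}
 e_q(\tX,F)\ge\tau_{d,L}(\tX)\qquad\text{whenever }q<d(L+1).
\end{equation}

\subsection{Analytic Tensors of Pointwise Rank One}

\begin{definition}\label{def:class}
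For an admissible $\cH$, let $\cR_m\subset\cH^{m\times m}$ be the set of tensors
\[
 \tX=\sum_{i,j\ge0}\bu_i\bv_j^\T\,T_iT_j,\qquad
 \bu_i,\bv_i\in\CC^m,\quad \|\bu_i\|_2,\|\bv_i\|_2\le\rho^{-i}.
\]
The \textbf{worst case error} of a basis $F$ is
$E_q(m,F)=\sup_{\tX\in\cR_m}e_q(\tX,F)$. The \textbf{test tensor} is
\[
 \tW_m=\big(\rho^{-i-j}\,T_iT_j\big)_{0\le i,j<m}\in\cR_m .
\]
\end{definition}

The series converges absolutely, since
\begin{equation}\label{eq:tail}
 \sum_{i+j\ge N}\rho^{-i-j}\|T_iT_j\|_\cH
 \le\sum_{l\ge N}(l+1)(l+2)^\alpha\rho^{-l}\le K\rho^{-N/2}.
\end{equation}
In the function spaces above, $\tX(t)=\bu(t)\bv(t)^\T$ with $\bu=\sum\bu_iT_i$ and
$\bv=\sum\bv_iT_i$. The class contains every such product whose factors are
analytic, with norm at most $1/2$, in the Bernstein ellipse of parameter
$\rho$~\cite[Chapter~8]{Tre}.

\section{From One Budget to All Budgets}

This section contains the upper bounds, and $\cH=\Hch$ throughout. We write
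$\bu^{<N}=\sum_{i<N}\bu_iT_i$. The first result is a form of the classical method
of multiplying polynomials by evaluation and interpolation.

\begin{proposition}\label{prop:geom}
\textup{(a)} For each $q\ge1$ there is an orthonormal basis $F_q$ of $\Hch$ such
that $E_q(m,F_q)\le Kq\rho^{-q}$ for all $m$.

\textup{(b)} Each $\tX\in\cR_m$ is the sum of a series
$\sum_{n\ge1}\mathbf a_n\mathbf b_n^\T p_n$, with
$\mathbf a_n,\mathbf b_n\in\CC^m$ and $p_n\in\Hch$, whose $q$-th partial sum has
error at most $K\rho^{-q/16}$ for every $q$.
\end{proposition}

\begin{proof}
(a) Let $t_1,\dots,t_q$ be the zeros of $T_q$, and let $\ell_1,\dots,\ell_q$ be
their Lagrange polynomials. Gauss quadrature shows that the functions
$\sqrt q\,\ell_j$ are orthonormal. Complete them to a basis $F_q$. The interpolant
$\sum_j\tX(t_j)\ell_j$ has implicit rank at most $q$ in this basis. Interpolation
reproduces $T_iT_j$ for $i+j<q$, and maps every $T_iT_j$ to a function of norm at
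most $1$. Hence the error is at most $2\sum_{l\ge q}(l+1)\rho^{-l}$.

(b) We have
\[
 \tX=\bu_0\bv_0^\T+\sum_{N=1,2,4,\dots}
 \Big[(\bu^{<2N}-\bu^{<N})(\bv^{<2N})^\T+\bu^{<N}(\bv^{<2N}-\bv^{<N})^\T\Big].
\]
Each product in the bracket has degree less than $4N$. At every point of $[-1,1]$
it has rank at most one and norm at most $K\rho^{-N}$. Interpolation at the zeros
of $T_{4N}$ writes it as a sum of $4N$ terms of the required form, each of norm at
most $K\rho^{-N}$. List all the terms by increasing $N$. Those coming from $N$ have
index $n\le16N$, so the $n$-th term has norm at most $K\rho^{-n/16}$. Summing over
$n>q$ finishes the proof.
\end{proof}

In (a) the basis changes with $q$, and in (b) the tubes $p_n$ do not come from a
basis. With one orthonormal basis we obtain the following rate.

\begin{theorem}\label{thm:upper}
There is an orthonormal basis $F^*$ of $\Hch$, depending only on $\rho$, such that
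\[
 E_q(m,F^*)\le K\exp\big(-c(\gamma\sqrt q+\delta q/m)\big)
 \qquad\text{for all }q,m\ge1 .
\]
\end{theorem}

\begin{proof}
If $\delta\ge1$, take the normalized Chebyshev basis, and put $P=1$,
$\beta=\delta$ and $\tY=\bu^{<N}(\bv^{<N})^\T$.

If $\delta<1$, put $P=\lceil2\pi/\delta\rceil\le8/\delta$ and $\beta=\log2$. Split
$[0,\pi]$ into $P$ equal intervals, and let $F^*$ consist of the normalized
Legendre polynomials in $\theta$ on each interval. The functions
$\bu(\cos\theta)$ and $\bv(\cos\theta)$ are analytic and bounded by $K$ for
$|\operatorname{Im}\theta|\le\delta/2$, and each interval has half-length at most
$\delta/4$. Their Taylor polynomials of degree less than $N$ at the midpoint
therefore have error at most $K2^{-N}$ on the interval. On each interval, let $\tY$
be the outer product of these two polynomials.

In both cases $\|\tX-\tY\|_\cH\le Ke^{-\beta N}$, and $\tY$ has at most $2PN$
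nonzero slices. The columns of each slice lie in the span of $N$ coefficient
vectors, so the implicit rank of $\tY$ is at most $2PN\min(N,m)$. This is at most
$q$ for
\[
 N=\big\lfloor\max\big(\sqrt{q/(2P)},\ q/(2Pm)\big)\big\rfloor .
\]
It remains to note that $\beta/\sqrt P\ge c\gamma$ and $\beta/P\ge c\delta$.
\end{proof}

\section{Frontal Slices and Hankel Operators}

This section contains the main estimate. We prove it first for one linear
functional, and then sum it over a basis.

\subsection{An Inequality for a Single Slice}

For a sequence $h=(h_l)_{l\ge0}$, identified with $h(z)=\sum h_lz^l$, and for real
$y$, put
\[
 \|h\|_{(y)}^2=\sum_{l\ge0}|h_l|^2e^{2yl}.
\]
This is the mean of $|h|^2$ on the circle $|z|=e^y$. Let $H^2$ be the Hardy space
of the disk $|z|<\rho$, with norm $\|\cdot\|_{(\delta)}$. A \textbf{Blaschke
product} of degree $b$ is a product of $b$ factors
$\rho(z-\zeta)/(\rho^2-\bar\zeta z)$ with $|\zeta|<\rho$. It is analytic near the
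closed disk, and its modulus is at most $1$ in the disk and equal to $1$ on the
boundary.

A sequence $g$ of at most polynomial growth defines a bounded functional on $H^2$
and a Hilbert--Schmidt Hankel matrix,
\[
 \lambda_g(h)=\sum_{l\ge0}g_lh_l,\qquad
 \Gamma_g=\big(\rho^{-i-j}g_{i+j}\big)_{i,j\ge0}.
\]
Our aim is to bound $\lambda_g$ on polynomials of degree less than $J$ by the
singular values of $\Gamma_g$. The obvious bound gives $\sigma_1(\Gamma_g)$ the
weight $\rho^J$. We need to move this large weight to a late singular value, and to
give the earlier ones much smaller weights. The next definition collects the
parameters.

\begin{definition}[Schedule]\label{def:schedule}
A \textbf{schedule} consists of integers $J\ge20$ and $0\le S\le J$, integers
$1=d_0\le d_1\le\dots\le d_S$, real numbers $a_1,\dots,a_S\in[2/J,\delta/3]$, and
an integer $n\ge J+2\sum_{s=1}^Sn_s$, where
\[
 n_s=\Big\lceil\frac{2(\omega_s+\log^2J)}{a_s}\Big\rceil,\qquad
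 \omega_s=2(d_1+\dots+d_s)\log\frac{14\sinh\delta}{a_s}.
\]
We also set $a_{S+1}=\delta/3$ and $\eta=2Je^{-\log^2J}$. Note that $J\eta\le1$.
\end{definition}

\begin{lemma}\label{lem:slice}
Fix a schedule and a sequence $g$ of at most polynomial growth. Every polynomial
$f$ with $\deg f<J$ and $\|f\|_{(0)}=1$ satisfies
\[
 |\lambda_g(f)|\le6J\eta\,\|g\|_{(-1/J)}
 +3\sum_{s=0}^{S}e^{3a_{s+1}n}\,\sigma_{2d_s-1}(\Gamma_g).
\]
\end{lemma}

The proof uses two auxiliary lemmas. The first rests on the Adamyan--Arov--Krein
theorem (\cite{AAK}, see also \cite[Chapter~4]{Pel}): if $\Gamma$ is a compact
Hankel matrix on $\ell_2$ and $r\ge0$, then there is a bounded Hankel matrix
$\Gamma'$ of rank at most $r$ with $\|\Gamma-\Gamma'\|=\sigma_{r+1}(\Gamma)$.

\begin{lemma}\label{lem:aak}
For every $r\ge0$ there is a Blaschke product $A$ of degree at most $r$ such that
$|\lambda_g(h)|\le\sigma_{r+1}(\Gamma_g)\|h\|_{(\delta)}$ for all $h\in AH^2$.
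\end{lemma}

\begin{proof}
Identify $h\in H^2$ isometrically with $x=(\rho^jh_j)_j\in\ell_2$. Then
$\lambda_g(h)$ is the entry of index $0$ of $\Gamma_gx$. Let $\Gamma'$ be as above
for $\Gamma=\Gamma_g$. Since $\Gamma'$ is Hankel, its kernel is a closed shift
invariant subspace, and its codimension is at most $r$. By Beurling's theorem such
a subspace is $AH^2$ for a Blaschke product $A$ of degree at most $r$. On it,
$\Gamma_gx=(\Gamma_g-\Gamma')x$.
\end{proof}

The second is a radial version of Cartan's minimum modulus estimate.

\begin{lemma}\label{lem:circle}
Let $B$ be a Blaschke product of degree at most $b$, and let $0<a\le\delta/3$.
There is $y\in[a,2a]$ such that $|B(z)|\ge(a/(14\sinh\delta))^b$ on $|z|=e^y$.
\end{lemma}

\begin{proof}
Put $\xi=\artanh(e^{y-\delta})$, so that $d\xi/dy=1/(2\sinh(\delta-y))$. As $y$
runs over $[a,2a]$, $\xi$ runs over an interval of length
$\ell\ge a/(2\sinh\delta)$. For a zero $\zeta$ of $B$ put
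$\xi_\zeta=\artanh(|\zeta|/\rho)$. On $|z|=e^y$, the factor belonging to $\zeta$
has modulus at least
\[
 \frac{\rho\,\big|e^y-|\zeta|\big|}{\rho^2-|\zeta|e^y}=\tanh|\xi-\xi_\zeta|
 \ge\Big(1+\frac1{|\xi-\xi_\zeta|}\Big)^{-1}.
\]
The mean of $\log(1+1/|\xi-\xi_\zeta|)$ over the interval is at most
\[
 \frac2\ell\int_0^{\ell/2}\log\Big(1+\frac1x\Big)dx
 \le1+\log\Big(1+\frac2\ell\Big)\le\log\frac{14\sinh\delta}{a}.
\]
Sum over the zeros, and choose $\xi$ at which the sum does not exceed its mean.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slice}]
For $0\le s\le S$, let $A_s$ be given by Lemma~\ref{lem:aak} with $r=2d_s-2$, and
put $B_s=A_0A_1\cdots A_s$. Then $B_0=1$, the spaces $B_sH^2$ decrease with $s$,
and
\begin{equation}\label{eq:small}
 |\lambda_g(w)|\le\sigma_{2d_s-1}(\Gamma_g)\|w\|_{(\delta)}
 \qquad\text{for all }w\in B_sH^2 .
\end{equation}
For $s\ge1$, Lemma~\ref{lem:circle} gives $y_s\in[a_s,2a_s]$ with
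$|B_s|\ge e^{-\omega_s}$ on $|z|=e^{y_s}$.

\emph{Step 1: we modify $f$ so that it vanishes at the outer zeros.}
Let $O_s$ be the product of the factors of $B_s$ with $|\zeta|>e^{y_s}$. Then
$1/O_s$ is analytic on $|z|\le e^{y_s}$ and bounded there by $e^{\omega_s}$. Its
$l$-th Taylor coefficient thus has modulus at most $e^{\omega_s-a_sl}$. Let $R_s$
be its Taylor polynomial of degree less than $n_s$, and put $\mu_s=O_sR_s$.

The definition of a schedule gives $(1-e^{-a_s/2})^{-1}\le2J$ and
$2Je^{\omega_s}\le\eta e^{a_sn_s/2}$. Hence, on $|z|=e^y$,
\begin{align*}
 |1-\mu_s|&\le|1/O_s-R_s|\le e^{\omega_s}\sum_{l\ge n_s}e^{-a_sl/2}\le\eta
 &&\text{if }0\le y\le a_s/2,\\
 |\mu_s|&\le|R_s|\le2Je^{\omega_s}e^{yn_s}\le\eta e^{2yn_s}
 &&\text{if }a_s/2\le y\le\delta .
\end{align*}
So $|\mu_s|\le(1+\eta)e^{2yn_s}$ for all $0\le y\le\delta$. Define
$h=f\mu_1\cdots\mu_S$. It is analytic near the closed disk $|z|\le\rho$, and it is
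divisible by each $O_s$. Since $S\eta\le1$, we have
$(1+\eta)^S\le1+2S\eta\le3$. Using $\|f\|_{(y)}\le e^{yJ}$ and $1/J\le a_s/2$, we
obtain
\begin{equation}\label{eq:h}
 \|f-h\|_{(1/J)}\le2eS\eta\le6J\eta,\qquad
 \|h\|_{(y)}\le3e^{yn}\quad(0\le y\le\delta).
\end{equation}

\emph{Step 2: we bound the distance from $h$ to $B_sH^2$.}
Let $1\le s\le S$. Since $O_s$ divides $h$, the function $h/B_s$ is analytic near
the closed annulus $e^{y_s}\le|z|\le\rho$. Split its Laurent series as $h_++h_-$,
where $h_-$ contains the negative powers. Then $h_+\in H^2$, and
$|h-B_sh_+|=|h_-|$ on $|z|=\rho$. The quadratic mean of $h_-$ on a circle decreases
with the radius, and on $|z|=e^{y_s}$ it is at most that of $h/B_s$. Therefore
\begin{equation}\label{eq:dist}
 \dist(h,B_sH^2)\le e^{\omega_s}\|h\|_{(y_s)}\le3e^{\omega_s+2a_sn}\le3e^{3a_sn},
\end{equation}
where we used $\omega_s\le a_sn_s/2\le a_sn$.

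\emph{Step 3: we telescope.}
Let $\Pi_s$ be the orthogonal projection of $H^2$ onto $B_sH^2$. Write
$h=\sum_{s=0}^Sw_s$, where $w_s=(\Pi_s-\Pi_{s+1})h$ for $s<S$ and $w_S=\Pi_Sh$.
Then $w_s\in B_sH^2$. For $s<S$ we have $w_s=\Pi_s(h-\Pi_{s+1}h)$, so
$\|w_s\|_{(\delta)}\le3e^{3a_{s+1}n}$ by~\eqref{eq:dist}. The same bound holds for
$s=S$ by~\eqref{eq:h}, because $3a_{S+1}=\delta$. Apply~\eqref{eq:small} to each
$w_s$, and use $|\lambda_g(f-h)|\le\|g\|_{(-1/J)}\|f-h\|_{(1/J)}$ together
with~\eqref{eq:h}.
\end{proof}

\subsection{Summing Over a Basis}

The next statement says that a basis cannot do well on the test tensor at all the
ranks of a schedule simultaneously.

\begin{proposition}\label{prop:key}
Let $\cH$ be admissible. There is $J_0=J_0(\rho,\alpha)$ with the following
property. Take a schedule with $J\ge J_0$, nonnegative integers $L_0,\dots,L_S$ with
$\sum_sL_s<J$, and an integer $M\ge4n$. Then for every orthonormal basis $F$ there
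is $s\in\{0,\dots,S\}$ such that
\[
 \tau_{d_s,L_s}(\tW_M)\ge\exp\big(-3a_{s+1}n-\log^2J\big).
\]
\end{proposition}

\begin{proof}
We first extract a Hankel matrix from each slice. Put $\psi_l=(T_{l+2}-T_l)/2$. The
product formula for Chebyshev polynomials gives
$T_{i+1}T_{j+1}-T_iT_j=\psi_{i+j}$. For $k\in\ZZ$ let
$g^{(k)}_l=\langle\psi_l,\phi_k\rangle$, so that
$|g^{(k)}_l|\le\|\psi_l\|_\cH\le(l+4)^\alpha$. Denote the functional and the Hankel
matrix of $g^{(k)}$ by $\lambda_k$ and $\Gamma_k$. Let
$\mZ_k=(\rho^{-i-j}\langle T_iT_j,\phi_k\rangle)_{i,j\ge0}$, and let $\mZ_k'$ be
$\mZ_k$ without its first row and column. Then $\Gamma_k=\rho^2\mZ_k'-\mZ_k$, and
Weyl's inequality gives
\[
 \sigma_{2d-1}(\Gamma_k)\le(1+\rho^2)\,\sigma_d(\mZ_k).
\]
The $k$-th slice of $\tW_M$ is the leading $M\times M$ block of $\mZ_k$. By
Parseval's identity and~\eqref{eq:tail}, the entries outside these blocks, for all
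$k$ together, have $\ell_2$ norm at most $K\rho^{-M/2}\le K\rho^{-2n}$.

Suppose that the conclusion fails for every $s$. Let $I$ be the union of the sets
attaining $\tau_{d_s,L_s}(\tW_M)$ for $s=0,\dots,S$. Then $|I|<J$. Since
$e^{3a_{s+1}n}\le\rho^n$ and $n\ge J$, for every $s$ we have
\begin{equation}\label{eq:fail}
 e^{3a_{s+1}n}\Big(\sum_{k\notin I}\sigma_{2d_s-1}(\Gamma_k)^2\Big)^{1/2}
 \le K\big(e^{-\log^2J}+\rho^{-J}\big).
\end{equation}
Because $|I|<J$, there is a polynomial $f$ with $\deg f<J$ and $\|f\|_{(0)}=1$ such
that $\lambda_k(f)=0$ for all $k\in I$. Put $p=\sum_{l<J}f_l\psi_l\in\cH$. Then
$\langle p,\phi_k\rangle=\lambda_k(f)$, so
$\|p\|_\cH^2=\sum_{k\notin I}|\lambda_k(f)|^2$. Also,
\[
 \sum_k\|g^{(k)}\|_{(-1/J)}^2=\sum_l\|\psi_l\|_\cH^2\,e^{-2l/J}\le KJ^{2\alpha+1}.
\]
Apply Lemma~\ref{lem:slice} to each $k\notin I$. Minkowski's inequality,
\eqref{eq:fail} and $S\le J$ give
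\begin{equation}\label{eq:pup}
 \|p\|_\cH\le KJ^{\alpha+3}\big(e^{-\log^2J}+\rho^{-J}\big).
\end{equation}

On the other hand, the Chebyshev coefficients of $p$ are $(f_{l-2}-f_l)/2$, with
$f_{-2}=f_{-1}=0$, and they are at most $2\|p\|_\infty$ in modulus. Hence
$|f_l|\le4J\|p\|_\infty$ for all $l$, and so $1\le4J^{3/2}\|p\|_\infty$. Since
$\deg p\le J+1$, admissibility gives
$\|p\|_\cH\ge(J+3)^{-\alpha}/(4J^{3/2})$. This contradicts~\eqref{eq:pup} once $J$
is large in terms of $\rho$ and $\alpha$.
\end{proof}

\section{Optimal Rates of Explicit Rank Truncations}

\subsection{The Root-Exponential Barrier}

We now show that no basis improves on Theorem~\ref{thm:upper} by more than a
constant factor in the exponent.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\cH$ be
admissible, let $F$ be any orthonormal basis of $\cH$, and let $m\ge1$ and
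$Q\ge Q_0(\rho,\alpha)$ be integers. Then there is an integer $q$ with
\[
 Q\le q\le\frac{16\,\delta}{1+\delta}\,Q^2
 \qquad\text{and}\qquad
 E_q(m,F)\ge\exp\big(-C(\gamma\sqrt q+\delta q/m)\big).
\]
If $m\ge CQ$, then for some $q$ in the same range
\[
 e_q(\tW_m,F)\ge\exp\big(-C\gamma\sqrt q\big).
\]
\end{theorem}

To treat small $m$ we need to shrink the test tensor. The following lemma does
this by a Gaussian sketch.

\begin{lemma}\label{lem:sketch}
Fix $F$, $\tX\in\cH^{M\times M}$, $1\le d\le M$ and $L\ge0$. Let $\mG,\mH$ be
independent $d\times M$ matrices with independent standard complex Gaussian
entries. With probability at least $3/4$,
\[
 \tau_{d,L}(\mG\tX\mH^\T)\ge\frac{\tau_{d,L}(\tX)}{12\,d^2(L+2)} .
\]
\end{lemma}

\begin{proof}
Let $\mG_0$ be a $d\times d$ standard complex Gaussian matrix. Then
$\|\mG_0^{-1}\|_{\mathrm F}^2$ is the sum of the inverse squared distances from
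each row to the span of the others. Each squared distance is exponential with mean
$1$. So $\Pr(\sigma_d(\mG_0)^2<\kappa)\le d^2\kappa$ for every $\kappa>0$.

We claim that every fixed $M\times M$ matrix $\mZ$ satisfies
\begin{equation}\label{eq:ball}
 \Pr\big(\sigma_d(\mG\mZ\mH^\T)<\kappa\,\sigma_d(\mZ)\big)\le2d^2\kappa .
\end{equation}
By unitary invariance we may take $\mZ$ diagonal, with nonnegative decreasing
entries. Then $\sigma_d(\mG\mZ)\ge\sigma_d(\mZ)\sigma_d(\mG_1)$, where $\mG_1$
consists of the first $d$ columns of $\mG$. Write $\mG\mZ=\mathbf P\mathbf O$ with
$\mathbf P$ positive semidefinite and $\mathbf O$ having orthonormal rows. Given
$\mG$, the matrix $\mG_2=\mathbf O\mH^\T$ is standard Gaussian. Since
$\sigma_d(\mG\mZ\mH^\T)\ge\sigma_d(\mZ)\sigma_d(\mG_1)\sigma_d(\mG_2)$, the claim
follows.

Take $\kappa=1/(8d^2(L+2))$, and call $k$ bad if the event in~\eqref{eq:ball}
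occurs for $\mZ=\widehat{\tX}_k$. Each index is bad with probability at most
$1/(4(L+2))$. Let $I$ index the $L$ largest of the numbers
$\sigma_d(\widehat{\tX}_k)$. By a union bound and Markov's inequality, with
probability at least $3/4$ no index in $I$ is bad and the bad indices carry at most
half of $\sum_{k\notin I}\sigma_d(\widehat{\tX}_k)^2$. In that case, replace the bad
terms of the sequence $\kappa\,\sigma_d(\widehat{\tX}_k)$ by zero. The new sequence
still has its $L$ largest terms on $I$, and the remaining terms have norm at least
$\kappa\,\tau_{d,L}(\tX)/\sqrt2$. It is dominated termwise by
$\sigma_d(\mG\widehat{\tX}_k\mH^\T)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Throughout, $Q$ is large in terms of $\rho$ and $\alpha$ only.

\emph{The schedule.} Put $J=8Q$ and $D=\delta J/(1+\delta)$, so that $1\le D\le J$.
Let $S$ be the largest integer with $2^S\le\min(m,D)$. Set
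\[
 d_s=2^s,\quad x_s=d_s/D\quad(0\le s\le S),\qquad
 a_s=\tfrac13\,\delta\,x_s^{2/3}\quad(1\le s\le S).
\]
Then $x_s\le1$ and $\delta/3\ge a_s\ge\delta J^{-2/3}/3\ge2/J$. Summing geometric
series gives $\sum_sx_s^{1/6}\le10$ and $\sum_sx_s^{1/3}\le5$. Since
$\sinh\delta\le\delta e^\delta$ and $\log42\le4$,
\[
 \log\frac{14\sinh\delta}{a_s}\le\delta+4+4\log x_s^{-1/6}
 \le4(1+\delta)\,x_s^{-1/6}.
\]
With $d_1+\dots+d_s\le2Dx_s$, this yields $\omega_s\le16\,\delta Jx_s^{5/6}$ and
$\omega_s/a_s\le48Jx_s^{1/6}$. Hence
\[
 J+2\sum_{s=1}^Sn_s\le1921J+KJ^{2/3}\log^3J\le2000J ,
\]
and $n=2000J$ completes a schedule.

\emph{The budgets.} Define
\[
 q_s=Q+\lfloor Qd_sx_s^{1/3}\rfloor\quad(s<S),\qquad q_S=Qd_S,\qquad
 L_s=\lfloor q_s/d_s\rfloor .
\]
Then $q_s<d_s(L_s+1)$ and $\sum_sL_s<2Q+5Q+Q=J$. All the budgets lie in $[Q,2QD]$,
which is the range in the statement.

We compare the exponents of Proposition~\ref{prop:key} with these budgets, using
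$\gamma^2QD=\delta^2J^2/8$.
\begin{itemize}
\item If $s<S$, then $q_s\ge QDx_s^{4/3}$, and so
 $3a_{s+1}n\le4000\,\delta Jx_s^{2/3}\le12000\,\gamma\sqrt{q_s}$.
\item If $s=S$ and $m\ge D$, then $q_S\ge QD/2$, and so
 $3a_{S+1}n=2000\,\delta J\le8000\,\gamma\sqrt{q_S}$.
\item If $s=S$ and $m<D$, then $q_S\ge Qm/2$, and so
 $3a_{S+1}n=2000\,\delta J\le32000\,\delta q_S/m$.
\end{itemize}
In all cases $\log^2J\le\gamma\sqrt Q\le\gamma\sqrt{q_s}$.

\emph{Conclusion.} Apply Proposition~\ref{prop:key} with $M=\max(m,4n)$. Let $s$ be
the resulting index, and write $d=d_s$, $L=L_s$ and $q=q_s$. If $m\ge4n=64000\,Q$,
then $M=m\ge D$, and~\eqref{eq:tau} gives
$e_q(\tW_m,F)\ge\exp(-C\gamma\sqrt q)$. This proves both assertions in that case.

If $m<4n$, apply Lemma~\ref{lem:sketch} to $\tW_M$. By Markov's inequality,
$\|\mG\|_{\mathrm F}^2+\|\mH\|_{\mathrm F}^2\le4dM$ with probability at least $1/2$.
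Fix a realization that satisfies this inequality and the one in the lemma. Then
$\tY=\mG\tW_M\mH^\T/(4dM)$ belongs to $\cR_d$. Since $d\le m$, padding with zeros
places it in $\cR_m$. By~\eqref{eq:tau},
\[
 E_q(m,F)\ge\tau_{d,L}(\tY)\ge\frac{\tau_{d,L}(\tW_M)}{48\,d^3M(L+2)} .
\]
The denominator is $O(Q^5)$, and hence at most $e^{\gamma\sqrt q}$.
\end{proof}

\begin{remark}[The restrictions are necessary]
For large $Q$, the basis $F_Q$ of Proposition~\ref{prop:geom} satisfies
$E_q(m,F_Q)\le KQ\rho^{-Q}<e^{-C\gamma\sqrt q}$ whenever
$Q\le q\le\delta Q^2/(4C^2(1+\delta))$. So the lower bound cannot hold at every
$q$, and the upper end of the window is sharp up to an absolute factor. Moreover,
$\tW_m$ has implicit rank at most $2m-1$ in the basis $F_{2m-1}$. So the second
assertion requires $m$ to be at least of order $Q$.
\end{remark}

\subsection{The Exact Rate for Tensors of Fixed Size}

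When $m$ is fixed and $q\to\infty$, the term $\delta q/m$ dominates. Its constant
can be determined exactly.

\begin{theorem}\label{thm:fixed}
Let $\cH$ be admissible and let $m\ge1$. For every orthonormal basis $F$ there is
$\tX\in\cR_m$ with $\limsup_{q\to\infty}e_q(\tX,F)^{1/q}\ge\rho^{-1/m}$. For
$\cH=\Hch$,
\[
 \min_F\ \limsup_{q\to\infty}E_q(m,F)^{1/q}=\rho^{-1/m},
\]
and the Chebyshev basis attains the minimum.
\end{theorem}

By Proposition~\ref{prop:geom}, the rate is $\rho^{-1}$ or better if the basis may
change with $q$. The gap is thus present already for $2\times2$ tensors. The tensor
$\tX$ must depend on $F$, because the tubes of any one tensor span a finite
dimensional space.

\begin{proof}
For the upper bound, keep the terms with $i+j<N=\lfloor q/m\rfloor$ in
Definition~\ref{def:class}. In the Chebyshev basis they occupy at most $N$ slices,
each of rank at most $m$. The error is at most
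$\sum_{l\ge N}(l+1)\rho^{-l}\le Kq\rho^{-q/m}$.

For the lower bound, let $J$ be large in terms of $\rho$, $\alpha$ and $m$. Take
$S=1$, $d_1=m$ and $a_1=J^{-1/2}$. Then $n_1=O(J^{1/2}\log^2J)$, so
$n=J+\lceil J^{2/3}\rceil$ completes a schedule. Put $L_0=\lfloor J^{3/4}\rfloor$,
$L_1=J-1-L_0$ and $M=4n$. Let $s=s(J)$ be given by Proposition~\ref{prop:key}, and
set
\[
 q_J=d_sL_s,\qquad\beta_J=\exp(-3a_{s+1}n-2\log^2J).
\]
If $s=0$, then $\beta_J^{1/q_J}=\exp(-O(J^{-1/4}))$. If $s=1$, then
$\beta_J^{1/q_J}=\rho^{-1/m+o(1)}$. Thus $q_J\to\infty$ and
$\liminf_J\beta_J^{1/q_J}\ge\rho^{-1/m}$.

Let $\mathbf g_i,\mathbf h_i$ ($i\ge0$) be independent standard Gaussian vectors in
$\CC^m$, and define
\[
 \tY=\sum_{i,j\ge0}\frac{\rho^{-i-j}\,\mathbf g_i\mathbf h_j^\T}{(i+1)(j+1)}\,T_iT_j,
 \qquad
 R=\sum_{i\ge0}\frac{\|\mathbf g_i\|_2^2+\|\mathbf h_i\|_2^2}{(i+1)^2}.
\]
Almost surely $0<R<\infty$, and then $\tY/R\in\cR_m$. Let $\tY_M$ be the part of
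the sum with $i,j<M$. It equals $\mG\Delta\tW_M\Delta\mH^\T$, where $\mG,\mH$ are
$m\times M$ Gaussian matrices and $\Delta=\operatorname{diag}(1,1/2,\dots,1/M)$.
Multiplying by $\Delta$ on both sides reduces singular values by a factor of at
most $M^2$. Apply Lemma~\ref{lem:sketch} to $\Delta\tW_M\Delta$ and the first $d_s$
rows of $\mG$ and $\mH$. Passing to a submatrix does not increase singular values,
so~\eqref{eq:tau} shows that, with probability at least $3/4$,
\[
 e_{q_J}(\tY_M,F)\ge\frac{\tau_{d_s,L_s}(\tW_M)}{12\,m^2(J+1)M^2}\ge\beta_J .
\]
This holds for every large $J$. By the reverse Fatou lemma, with probability at
least $3/4$ the inequality holds for infinitely many $J$. Fix such a realization
with $0<R<\infty$. By~\eqref{eq:tail}, $\|\tY-\tY_M\|_\cH\le KR\rho^{-2n}$, whereas
$\beta_J\ge\rho^{-n}e^{-2\log^2J}$. Hence $e_{q_J}(\tY,F)\ge\beta_J/2$ for
infinitely many $J$, and $\tX=\tY/R$ is the required tensor.
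\end{proof}

\begin{remark}[Nonorthogonal transforms]
A bounded invertible transform $\cH\to\ell_2$ corresponds to a Riesz basis. Such a
basis is orthonormal for an equivalent inner product, which is again admissible
with a larger $\alpha$. The lower bounds of Theorems~\ref{thm:main}
and~\ref{thm:fixed} therefore apply to the best approximations of implicit rank $q$
in any Riesz basis, with $Q_0$ depending also on the Riesz bounds.
\end{remark}

\section{Computational Point of View}

The procedure in~\cite[Section~8]{MA} computes $\tX_{[q]}$ one component at a time,
so it is natural to refine an approximation by continuing the same decomposition.
Suppose that the basis was tuned for a budget $Q$. The basis $F_Q$, for example,
reaches accuracy about $\rho^{-Q}$ with $Q$ components. The next theorem shows that
on the test tensor every exponentially accurate basis then stalls, whatever its
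remaining elements are.

\begin{theorem}\label{thm:stall}
Let $\cH$ be admissible, $\kappa>0$ and $0<\varepsilon\le1$. There are $c_0>0$ and
$Q_1$, depending only on $\rho,\alpha,\kappa,\varepsilon$, such that for all
$Q\ge Q_1$, all $m\ge8Q$ and every orthonormal basis $F$,
\[
 e_Q(\tW_m,F)\le e^{-\kappa Q}\quad\Longrightarrow\quad
 e_q(\tW_m,F)\ge\rho^{-(1+\varepsilon)Q}\ \text{ for all }q\le c_0Q^2 .
\]
\end{theorem}

\begin{proof}
Take $S=1$, $L_0=Q$, $L_1=\lfloor\varepsilon Q/4\rfloor$ and $J=L_0+L_1+1$. Let
\[
 a_1=\min\Big(\frac\delta3,\frac\kappa{12}\Big),\qquad
 \theta=\frac{\varepsilon a_1}{64\log(14\sinh(\delta)/a_1)},\qquad
 d_1=\lfloor\theta Q\rfloor .
\]
Then $2n_1\le\varepsilon Q/8+O(\log^2Q)$. So for large $Q$ the integer
$n=\lfloor(1+\varepsilon/2)Q\rfloor\le2Q$ completes a schedule, and
Proposition~\ref{prop:key} applies with $M=m$.

If its conclusion held for $s=0$, then~\eqref{eq:tau} would give
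$e_Q(\tW_m,F)\ge\exp(-\kappa Q/2-\log^2J)$, which contradicts the hypothesis for
large $Q$. Hence it holds for $s=1$, and
\[
 e_{d_1L_1}(\tW_m,F)\ge\rho^{-n}e^{-\log^2J}\ge\rho^{-(1+\varepsilon)Q}.
\]
Finally, $d_1L_1\ge\theta\varepsilon Q^2/8$ for large $Q$.
\end{proof}

Thus, asymptotically, gaining one percent more digits on the test tensor in the
basis $F_Q$ costs order $Q^2$ components. After a change of basis it costs about
$1.01\,Q$.

If one basis must be fixed in advance, the width of the region of analyticity
matters. Consider the Chebyshev basis and $2\le k\le m$. In the slice of $\tW_m$
belonging to $\sqrt2\,T_k$, the block $1\le i,j\le k-1$ is $2^{-3/2}\rho^{-k}$
times a permutation matrix. The slices with $k\le\lceil\sqrt{2q}\rceil+1$
contribute more than $q$ singular values in this way. So in this basis
\[
 e_q(\tW_m,F)\ge2^{-3/2}\rho^{-\sqrt{2q}-2}\qquad\text{for }m\ge\sqrt{2q}+2 .
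\]
The exponent is of order $\delta\sqrt q$, against $\sqrt{\delta q}$ for the
piecewise basis of Theorem~\ref{thm:upper} when $\delta<1$. For large matrices at
high accuracy, the piecewise basis therefore saves a factor of order $1/\delta$ in
the number of components. By Theorem~\ref{thm:main}, no basis guarantees more than a
further constant factor.

\section{Conclusions and Future Directions}

We have determined how much the choice of a single basis can improve the
convergence of the q-SVD on analytic tensors of pointwise rank one. Uniformly in the
size, the optimal rate is root-exponential, and we found its dependence on the
analyticity parameter up to absolute constants in the exponent. For fixed size, the
optimal rate is exactly that of the Chebyshev basis. Geometric convergence that is
uniform in the size returns if the basis may depend on the budget, or if a general
CP series is allowed. The loss is therefore the price of using one quasitubal
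algebra at all accuracies.

Several questions remain. We do not know the exact constant in the root-exponential
rate, or whether the Chebyshev basis attains it for large $\rho$. Our argument uses
one complex variable, and tubes that depend on several parameters would need a
substitute for Lemma~\ref{lem:aak}. It would also be interesting to know whether a
logarithmic loss in the number of components persists for tubes of finite
smoothness.

\end{document}
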